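# Convergence and Nonconvergence of LCA Flows with Tame Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Locally Competitive Algorithm (LCA) is a symmetric neural network for penalized least squares. Balavoine, Rozell and Romberg asserted that with a subanalytic activation function each of its flows converges to a single fixed point, even if the objective is nonconvex and the fixed points are not isolated. Tang found a gap in their proof and asked whether convergence holds. This paper proves that it does and locates the limits of its validity. For every continuous shrinkage function definable in an o-minimal structure, every flow converges, whatever the dictionary, signal and initial state. For activations with jumps, such as the hard threshold, a necessary and sufficient condition for convergence is given. For activations that act on groups of neurons, the dividing line is Lipschitz continuity. Bounded flows converge if the activation is definable and Lipschitz, but there are semialgebraic activations with Hölder exponent arbitrarily close to one for which a flow winds forever around a closed curve.

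## 1. Introduction

Sparse approximation seeks coefficients $a$ that minimize $\frac12\|s-\Phi a\|^2+C(a)$, where $s$ is a signal, $\Phi$ a dictionary and $C$ a penalty. The LCA of Rozell et al. [20] does this with the network
$$\dot u=\Phi^Ts-u-(\Phi^T\Phi-I)a,\qquad a=T(u),$$
whose activation function $T$ encodes the penalty. The soft threshold gives LASSO. Other activations give nonconvex penalties, group penalties and the $\ell_0$ penalty [9]. The network is meant to run as a physical circuit whose output is read after it settles, so it is essential to know that it does settle.

Balavoine, Romberg and Rozell stated convergence for isolated critical points in [3]. In [4] they stated it for subanalytic activations without isolation, using the Łojasiewicz inequality. Tang [22] showed that both proofs are incomplete. The second needs the speed of the output $a$ to dominate the slope of the objective, which is false because the output can stand still while states move below threshold. For LASSO and its nonnegative version, Tang proved convergence to the solution set, and convergence to a point when the solution is unique. He left the assertion of [4] as an open question.

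Several cases can be settled from other work. For convex $C$, the substitution $v=u-a$ turns LCA into the regularized Newton dynamics of Abbas, Attouch and Svaiter [1], whose trajectories converge. Contraction estimates for symmetric networks are given in [8]. Forti and Tesi proved convergence for analytic networks [14] and for the saturated linear activation [15]. Boţ and Csetnek [7] applied the Kurdyka–Łojasiewicz inequality to the dynamics of [1] with a convex penalty and a nonconvex loss, under additional regularity assumptions. The merit function that Ouyang and Milzarek [19] use for discrete normal map methods offers another approach when $T$ is Lipschitz. For discontinuous activations, Forti and Nistri [13] assume a stability condition that makes the equilibrium unique. None of these results covers a general activation, which may be flat in some places, infinitely steep in others, and discontinuous.

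This paper treats all *tame* monotone activations, a class that includes the semialgebraic and subanalytic ones. There are three conclusions.

1. For every continuous tame shrinkage function, every LCA flow converges to a fixed point (Theorem 6). No convexity, coercivity, Lipschitz continuity or isolation is assumed. This answers the question of [22] and proves the assertion of [4].
2. When jumps are allowed, all bounded flows converge exactly when the fixed points satisfy a simple orthogonality condition (Theorem 5).
3. For activations that couple several neurons, local Lipschitz continuity implies convergence of bounded flows, and no Hölder exponent below one does, even for semialgebraic activations (Theorems 6 and 8).

The third conclusion shows that the gap found in [22] reflects a real obstruction. The Łojasiewicz inequality for the objective does not by itself make LCA converge.

Section 2 collects facts about convex functions and tame geometry, and states a length principle that replaces LaSalle's principle here. Section 3 defines LCA flows and gives the properties that do not need tameness. Section 4 contains the main results, and Section 5 discusses an extension and open questions. All proofs are in the appendices.

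## 2. Background

The material in this section is standard, apart from the form given to Theorem 2. Norms are Euclidean.

### 2.1. Activation Functions

**Definition 1.**

1. An *activation* is a map $T=\partial\Psi$, where $\Psi:\mathbb R^N\to\mathbb R$ is convex.
2. If $\Psi(u)=\sum_B\Psi_B(u_B)$ for a partition of the coordinates, the maps $T_B=\partial\Psi_B$ are *blocks* of $T$. A block with one coordinate is *scalar*.
3. $T$ is a *shrinkage function* if it splits into scalar blocks $T_i$ and every element of $T_i(v)$ lies between $0$ and $v$.

A scalar block is an arbitrary nondecreasing function with its jumps filled in. An activation is bounded on bounded sets, and it is continuous if it is single-valued. Let $\Psi^*$ be the convex conjugate and put
$$D(u,a)=\Psi(u)+\Psi^*(a)-u\cdot a .$$
This function is nonnegative, lower semicontinuous and convex in each argument. It vanishes exactly when $a\in T(u)$. For $a\in T(u)$ and $a'\in T(u')$,
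$$D(u,a')+D(u',a)=(u-u')\cdot(a-a').\tag{1}$$

### 2.2. Tame Geometry

"Definable" refers to a fixed o-minimal structure on the real field [10]. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and the exponential function. Definable functions are Borel. The following facts can be found in [10].

**Theorem 1.**

1. *The domain of a definable function has a finite partition into definable $C^2$ submanifolds on each of which the function is $C^2$.*
2. *A definable family of nonempty sets has a definable selection.*
3. *For a definable family of functions of one variable there is an integer $k$ such that the domain of each member is, up to finitely many points, a union of at most $k$ intervals on which that member is $C^1$ and monotone.*

**Definition 2.** An activation $T=\partial\Psi$ is *tame* if, in some o-minimal structure, the restriction of $\Psi$ to every ball is definable.

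For scalar blocks it suffices that the $T_i$ be definable on bounded intervals, because their primitives are then definable in the Pfaffian closure [21]. The soft, hard, SCAD and $\ell_p$ thresholds are tame. So are $\tanh$, softmax, group thresholding and singular value thresholding.

The next theorem is Kurdyka's length estimate [18], arranged so that the trajectory need only be measurable and its speed $\sigma$ need not control its Euclidean speed. It is proved in Appendix A.

**Theorem 2.** *Let $Z$ be a bounded definable set, and let $V:Z\to\mathbb R$ and $\sigma:Z\to[0,\infty)$ be definable. Suppose that every definable curve $\gamma$ in $Z$ satisfies*
$$|(V\circ\gamma)'|\le\sigma(\gamma)\,\|\gamma'\|\tag{2}$$
*at all but finitely many points. Let $z(t)$, $t\ge0$, be measurable with $z(t)\in Z$ a.e. Suppose that $V(z(t))$ agrees a.e. with a nonincreasing function $e$, and that $\dot e\le-\frac12\sigma(z)^2$ a.e. Then*
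$$\int_0^\infty\sigma(z(t))\,dt<\infty .$$

## 3. Penalized Least Squares and LCA

Let $T$ be an activation, $W$ a symmetric matrix and $b\in\mathbb R^N$. Consider
$$\dot u=F(u,a):=b-u+Wa,\qquad a\in T(u),\tag{N}$$
with the energy
$$E(a)=\Psi^*(a)-\tfrac12a\cdot Wa-b\cdot a .$$
LCA is the case $W=I-\Phi^T\Phi$, $b=\Phi^Ts$. In that case, up to a constant,
$$E(a)=\tfrac12\|s-\Phi a\|^2+C(a),\qquad C=\Psi^*-\tfrac12\|\cdot\|^2,$$
and $T$ is the proximal map of $C$. The penalty $C$ need not be convex. With a general $W$, system (N) is a symmetric Hopfield network with equal time constants, including those with vector activations [17].

**Definition 3.**

1. A *flow* consists of a locally Lipschitz state $u:[0,\infty)\to\mathbb R^N$ and a measurable output $a(t)\in T(u(t))$ that satisfy (N) a.e.
2. A flow is *bounded*, or *converges*, if its state has that property.
3. A *fixed point* is a pair $(u,a)$ with $a\in T(u)$ and $u=b+Wa$.
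4. The *averaged output* $x$ of a flow solves $\dot x=a-x$ with $x(0)=a(0)$.

The outputs of fixed points are the critical points of $E$. Flows are solutions in Filippov's sense. For a shrinkage function they exist from every initial state, by the standard theory of differential inclusions with linear growth. They need not be unique, and the results below apply to all of them.

The output of a flow is not known to be differentiable, so the usual computation $\dot E=-\dot u\cdot\dot a$ is unavailable. The first part of the next theorem replaces it. The second part adapts the Lyapunov argument for fictitious play [16].

**Theorem 3.** *Let $(u,a)$ be a flow and $e(t)=E(a(t))$.*

1. *For every $\varphi\in C_c^\infty(0,\infty)$,*
$$\int e\,\dot\varphi\,dt=\lim_{h\downarrow0}\int\varphi(t)\,\frac{(u(t+h)-u(t))\cdot(a(t+h)-a(t))}{h^2}\,dt.\tag{3}$$
*In particular, $e$ agrees a.e. with a nonincreasing function.*
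2. *If the flow is bounded, every limit point of $(u(t),x(t))$ as $t\to\infty$ is a fixed point.*

With an overcomplete dictionary and a bounded penalty such as SCAD or $\ell_0$, sublevel sets of $E$ can be unbounded. The flows are bounded nevertheless.

**Theorem 4.** *If $T$ is a shrinkage function, every LCA flow is bounded, for every $\Phi$ and $s$.*

Both theorems are proved in Appendix B.

## 4. Convergence of LCA to a Fixed Point

The idea is to measure a flow by the speed $\sqrt{\dot u\cdot\dot a}$, suitably interpreted. This speed ignores motion below threshold and motion inside a jump. Lemma 1 shows that the resulting length is finite, and Theorem 5 deals with the motion that it ignores. Lemma 1 and Theorems 5 through 7 are proved in Appendix C.

**Lemma 1.** *Let $T$ be tame and let $(u,a)$ be a bounded flow. There is an integrable function $\sigma$ on $[0,\infty)$ with the following properties.*

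1. *For each scalar block, $\sqrt{T_i'(u_i)}\,|\dot u_i|\le\sigma$ at almost every time at which $T_i$ is $C^1$ near $u_i(t)$.*
2. *For each locally Lipschitz block there is a constant $L$ with $\|\dot a_B\|\le\sqrt L\,\sigma$ a.e.*

**Definition 4.** An activation is *admissible* if it is tame and splits into blocks each of which is scalar or locally Lipschitz.

**Theorem 5.** *Let $T$ be admissible, $W$ symmetric and $b$ arbitrary. The following are equivalent.*

1. *Every bounded flow of* (N) *converges.*
2. *No flow has a nonconstant periodic state.*
3. *Whenever two fixed points satisfy $(u-u')\cdot(a-a')=0$, their states $u$ and $u'$ are equal.*

The third condition holds automatically when there are no jumps. This gives the answer to the question of [22].

**Theorem 6.** *Let $T$ be admissible and continuous. For every bounded flow of* (N), *the pair $(u(t),a(t))$ converges to a fixed point $(u^*,a^*)$. In particular, for a continuous tame shrinkage function, every LCA flow converges. Moreover, the following hold for bounded flows.*

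1. *If $T$ is locally Lipschitz, then $u$ and $a$ have finite length.*
2. *If $\Psi$ is subanalytic, then $\|u(t)-u^*\|+\|a(t)-a^*\|=O(t^{-\beta})$ for some $\beta>0$.*

With jumps the condition can fail. Take the hard threshold at level $\lambda$, two unit columns with $0<|W_{12}|<1$, and $b=(\lambda,0)$. Then $a=(c,0)$, $u=(\lambda,W_{12}c)$ is a fixed point for every $c\in[0,\lambda]$. The next theorem shows that such examples are exceptional.

**Theorem 7.** *Let $T$ be a tame shrinkage function, possibly with jumps. Every LCA flow converges in each of the following cases.*

1. *No principal minor of $I-\Phi^T\Phi$ vanishes. This holds, for example, if $\|\Phi\|<1$.*
2. *The columns of $\Phi$ have unit norm, no principal minor of $I-\Phi^T\Phi$ of order at least two vanishes, no $T_i$ takes the same nonzero value at two points, and no $b_i$ is a jump point of $T_i$.*

In the second case, the condition on the minors holds for almost every dictionary with unit columns. The condition on the values of $T_i$ holds for the hard threshold and the $\ell_p$ thresholds.

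One might expect Theorem 6 to hold for every continuous tame activation. The last theorem, proved in Appendix D, shows that the Lipschitz condition on nonscalar blocks cannot be weakened to any Hölder condition.

**Theorem 8.** *For every $\alpha<1$ there are an invertible dictionary with unit columns and a coercive, locally Lipschitz, semialgebraic penalty $C$ with the following properties.*

1. *The proximal map $T$ of $C$ is a single-valued semialgebraic activation, Hölder continuous with an exponent larger than $\alpha$.*
2. *For the signal $s=0$, LCA has a bounded flow whose state has a simple closed curve as its limit set.*

Every subgradient flow of the objective in Theorem 8 converges, by [5]. The failure is therefore caused by the network and not by the objective.

## 5. Conclusion

LCA converges for every continuous tame shrinkage function. With jumps, the only obstruction is a segment of fixed points along which the output moves inside a jump. For vector activations, Lipschitz continuity is the sharp requirement on the Hölder scale.

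When $T$ is locally Lipschitz, the loss need not be quadratic. Replace $b+Wa$ by $\nabla G(a)$, where $G$ is $C^1$ and definable on balls in the same structure as $\Psi$. Identity (3) for $E=\Psi^*-G$ is then the ordinary chain rule. The proof of Lemma 1 uses the quadratic form of the loss nowhere else, so the output of a bounded flow has finite length and the flow converges.

Two questions remain open. The dimension in Theorem 8 grows as $\alpha\to1$, and the critical Hölder exponent in a fixed dimension is not determined here. Also, when the condition of Theorem 5 fails, it is not settled whether the particular flows obtained as limits of steep continuous activations converge.

## Appendix A. Proof of Theorem 2

For $r\in V(Z)$ put $\mu(r)=\inf\{\sigma(z):z\in Z,\ V(z)=r\}$. By Theorem 1(2) there is a definable family of curves $\gamma_\delta:V(Z)\to Z$, $\delta>0$, with
$$V(\gamma_\delta(r))=r,\qquad \sigma(\gamma_\delta(r))\le\mu(r)+\delta .$$
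Since $Z$ is bounded, Theorem 1(3), applied to each coordinate, gives $\int\|\gamma_\delta'\|\,dr\le\Lambda$ with $\Lambda$ independent of $\delta$. By (2), $1\le(\mu+\delta)\|\gamma_\delta'\|$ a.e. Letting $\delta\downarrow0$ yields
$$\int_{V(Z)}\frac{dr}{\mu(r)}\le\Lambda .$$

For almost every $t$ one has $\sigma(z(t))\ge\mu(e(t))$. Hence $\sigma(z)\le2|\dot e|/\mu(e)$ a.e. on the set where $\sigma(z)>0$. Because $e$ is monotone, the integral of $|\dot e|$ over the preimage of an interval is at most the length of that interval. The image of the measure $|\dot e|\,dt$ under $e$ is therefore dominated by Lebesgue measure. Consequently
$$\int_t^\infty\sigma(z(\tau))\,d\tau\le2\int_{V(Z)\cap[e(\infty),e(t)]}\frac{dr}{\mu(r)}\le2\Lambda .\tag{A-1}$$
∎

## Appendix B. Proofs of the Theorems in Section 3

**Proof (for Theorem 3).**

*Proof of (1).* Put
$$d(\tau,t)=D(u(\tau),a(t))=\Psi(u(\tau))-\Psi(u(t))-a(t)\cdot(u(\tau)-u(t)).$$
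This is nonnegative, locally Lipschitz in $\tau$, and zero at $\tau=t$. It follows that $\frac d{dt}\Psi(u)=a\cdot\dot u$ wherever $u$ and $\Psi(u)$ are both differentiable. Writing $\partial_1$ for the derivative in the first argument,
$$\partial_1d(\tau,t)=(a(\tau)-a(t))\cdot\dot u(\tau)\quad\text{for a.e. }\tau .$$
Let $\Delta a=a(\tau)-a(t)$. The definition of $D$ gives
$$d(t,\tau)-d(\tau,t)=2\Psi^*(a(\tau))-2\Psi^*(a(t))-(u(\tau)+u(t))\cdot\Delta a .$$
Substitute $u=b+Wa-\dot u$ at both times and use the symmetry of $W$. For almost every $(\tau,t)$ this gives
$$2\big(e(t)-e(\tau)\big)=d(\tau,t)-d(t,\tau)+\partial_1d(\tau,t)-\partial_1d(t,\tau).\tag{A-2}$$

Multiply (A-2) by $\varphi(t)/h^2$ and integrate over the strip $t<\tau<t+h$. The left side becomes
$$\frac2{h^2}\int_0^h\!\!\int e(t)\big(\varphi(t)-\varphi(t-r)\big)\,dt\,dr,$$
which tends to $\int e\dot\varphi$ because $e$ is locally bounded.

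By (1), on bounded time intervals both $d(t+r,t)$ and $d(t,t+r)$ are at most a constant times $r\|a(t+r)-a(t)\|$. Translation is continuous in $L^1$, so their integrals in $t$ are $o(r)$. Hence the integral of either function over the strip, against a bounded weight of compact support, is $o(h^2)$. This disposes of the first two terms on the right of (A-2).

The third term integrates in $\tau$ to $h^{-2}\int\varphi(t)d(t+h,t)\,dt$. For the fourth, integrate by parts in $t$:
$$-\int_{\tau-h}^\tau\varphi(t)\,\partial_1d(t,\tau)\,dt=\varphi(\tau-h)\,d(\tau-h,\tau)+\int_{\tau-h}^\tau\dot\varphi(t)\,d(t,\tau)\,dt .$$
The last integral contributes $o(h^2)$ after integration in $\tau$. Therefore
$$\int e\dot\varphi\,dt=\lim_{h\downarrow0}\frac1{h^2}\int\varphi(t)\big[d(t+h,t)+d(t,t+h)\big]\,dt.\tag{A-3}$$
By (1), this is (3). The right side is nonnegative for $\varphi\ge0$, so the distributional derivative of $e$ is nonpositive.

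*Proof of (2).* Let $\dot y=\Psi^*(a)-y$ with $y(0)=\Psi^*(a(0))$. The functions $a$ and $\Psi^*(a)=u\cdot a-\Psi(u)$ are bounded, so $u$, $x$ and $y$ are bounded and Lipschitz. Jensen's inequality gives $y\ge\Psi^*(x)$. Hence
$$g:=\Psi(u)+y-u\cdot x\ \ge\ D(u,x)\ \ge\ 0 .$$
The derivative of $u-b-Wx$ is its negative, so $u-b-Wx=O(e^{-t})$. Thus
$$\frac d{dt}\Big(y-\tfrac12x\cdot Wx-b\cdot x\Big)=\Psi^*(a)-y-u\cdot(a-x)+O(e^{-t})=-g+O(e^{-t}).$$
It follows that $g$ is integrable. Being also Lipschitz, it tends to zero. By lower semicontinuity of $D$, every limit point of $(u,x)$ satisfies $D(u,x)=0$ and $u=b+Wx$. ∎

**Proof (for Theorem 4).** Normalize $\Psi(0)=0$. Then $\Psi\le\frac12\|\cdot\|^2$, so $C\ge0$. By Theorem 3(1), $\Phi a$ is essentially bounded. Write
$$\dot u=\Phi^T(s-\Phi a)-v,\qquad v=u-a,$$
and let $M_0$ bound the norm of the first term. Each $v_i$ lies between $0$ and $u_i$.

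The first step is to bound $v$. Fix $i$ and put $w_0=|u_i(0)|+1$. Suppose there are $w>w_0$ and $c\in T_i(w)$ with $w-c>M_0+2$. By monotonicity, $\dot u_i<0$ at almost every time at which $u_i\in(w-1,w)$. So $u_i$ never crosses this interval, and $v_i\le w$. If there is no such pair, then $v_i\le\max(w_0,M_0+2)$. The lower bound is symmetric.

Hence $\Phi u=\Phi a+\Phi v$ is bounded. If $P$ is the orthogonal projection onto $\ker\Phi$, there is $M$ with $\|u-Pu\|\le M$ at all times. It remains to bound $Pu$, and one may assume $P\neq0$. The Lyapunov function below is modeled on the convex sets that Dupuis and Ishii [12] use for the Skorokhod problem.

For $S\subseteq\{1,\dots,N\}$, let $P_S$ project orthogonally onto the vectors of $\ker\Phi$ supported in $S$. Let $\eta$ be the least nonzero norm of a column $P_Se_i$ of any of these projections. Put $c_N=0$ and choose $c_{N-1}<c_{N-2}<\dots<c_0$ successively so that
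$$\eta^2(c_{j-1}-c_j)>M^2+c_j .$$
Define
$$\Theta(u)=\max_S\big(\|P_Su\|^2+c_{|S|}\big).$$

Suppose that $S$ attains the maximum at $u=u(t)$, and let $j=|S|$. Comparison with the full index set gives
$$\|u-P_Su\|^2=\|u-Pu\|^2+\|Pu\|^2-\|P_Su\|^2\le M^2+c_j .$$
If $(P_Su)_i\ne0$, then $i\in S$, and the range of $P_{S\setminus\{i\}}$ is the orthogonal complement of $P_Se_i$ in the range of $P_S$. Comparison with $S\setminus\{i\}$ gives
$$\frac{(P_Su)_i^2}{\|P_Se_i\|^2}=\|P_Su\|^2-\|P_{S\setminus\{i\}}u\|^2\ge c_{j-1}-c_j .$$
Thus $|(P_Su)_i|>\|u-P_Su\|$, and $(P_Su)_i$ has the sign of $u_i$. It follows that $P_Su\cdot v\ge0$. Since $P_Su\in\ker\Phi$,
$$\tfrac d{dt}\|P_Su\|^2=-2P_Su\cdot v\le0 .$$
At almost every time, the derivative of the locally Lipschitz function $\Theta(u(t))$ is that of a maximizing term. Hence $\|Pu(t)\|^2\le\Theta(u(t))\le\Theta(u(0))$. ∎

## Appendix C. Proofs of the Convergence Results in Section 4

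**Proof (for Lemma 1).** Choose an open ball containing the closure of the trajectory of $u$. Partition it as in Theorem 1(1) into manifolds $Y$ on which $\Psi$ is $C^2$.

Let $u\in Y$ and $a\in T(u)$. The restriction of $v\mapsto\Psi(v)-a\cdot v$ to $Y$ has a minimum at $u$. Its Hessian there is a well-defined positive semidefinite form $H_{u,a}$ on the tangent space of $Y$. Let $Z$ be the set of such pairs $(u,a)$ for which $F=F(u,a)$ is tangent to $Y$ at $u$. On $Z$ define
$$V(u,a)=u\cdot a-\Psi(u)-\tfrac12a\cdot Wa-b\cdot a=E(a),\qquad\sigma(u,a)=H_{u,a}(F,F)^{1/2}.$$
The set $Z$ is bounded, and $Z$, $V$ and $\sigma$ are definable.

*Verification of (2).* A definable curve $\gamma=(u,a)$ in $Z$ splits into finitely many $C^1$ arcs, on each of which $u$ stays in one manifold $Y$. In a local parametrization $\chi$ of $Y$, with $u=\chi(y)$, minimality reads
$$\nabla(\Psi\circ\chi)(y)=\chi'(y)^Ta .$$
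Differentiating this along the arc gives
$$H_{u,a}(u',\xi)=a'\cdot\xi\quad\text{for every $\xi$ tangent to $Y$ at $u$}.$$
Also $(\Psi\circ u)'=a\cdot u'$, so $(V\circ\gamma)'=-F\cdot a'=-H_{u,a}(u',F)$. The Cauchy–Schwarz inequality for $H_{u,a}$ now gives
$$|(V\circ\gamma)'|\le\sigma\,H_{u,a}(u',u')^{1/2}=\sigma\,(u'\cdot a')^{1/2}\le\sigma\|\gamma'\| .$$

*Verification along the flow.* The observation that a Lipschitz curve is a.e. tangent to the strata it meets is familiar from [11], and a second order version is needed here. The indicator functions of the sets $\{t:u(t)\in Y\}$ are continuous under translation in $L^1_{\rm loc}$. So there is a sequence $h_k\downarrow0$ such that, for almost every $t$, the points $u(t+h_k)$ lie in the same manifold as $u(t)$ for all large $k$.

At almost every $t$, therefore, $\dot u(t)$ is tangent to that manifold and $(u(t),a(t))\in Z$. Write $\sigma(t)=\sigma(u(t),a(t))$. Taylor's formula on the manifold gives
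$$\sigma(t)^2=\lim_{k\to\infty}\frac{2\,d(t+h_k,t)}{h_k^2}.\tag{A-4}$$
By (A-3) and Fatou's lemma, $\int e\dot\varphi\ge\frac12\int\varphi\sigma^2$ for all test functions $\varphi\ge0$. Hence the nonincreasing representative of $e$ satisfies $\dot e\le-\frac12\sigma^2$ a.e. By Theorem 2, $\sigma$ is integrable.

*The two estimates.* The function $d$ is a sum of nonnegative terms $d_B$, one for each block. For a scalar block that is $C^1$ near $u_i(t)$, the quotient $2d_i(t+h,t)/h^2$ tends to $T_i'(u_i)\dot u_i^2$. With (A-4), this proves the first estimate.

Let $T_B$ have Lipschitz constant $L$ on a ball containing the closure of the trajectory of $u_B$ in its interior. The function $\Psi_B(v)-a_B(t)\cdot v$ has its minimum at $u_B(t)$. For small $h$, a gradient step of size $1/L$ from $u_B(t+h)$ stays in the ball and lowers this function by at least $\|a_B(t+h)-a_B(t)\|^2/(2L)$. This quantity is thus at most $d_B(t+h,t)$, and (A-4) gives the second estimate. ∎

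**Proof (for Theorem 5).** Clearly the first statement implies the second.

*The second implies the third.* Let $(u,a)$ and $(u',a')$ be fixed points with $(u-u')\cdot(a-a')=0$. By (1) and separate convexity, $D$ vanishes on the product of segments $[u,u']\times[a,a']$. Put $\vartheta(t)=\frac12+\frac14\sin t$, so that $\vartheta$ and $\vartheta+\dot\vartheta$ lie in $[0,1]$. Since $u'-u=W(a'-a)$, the pair
$$u+\vartheta\,(u'-u),\qquad a+(\vartheta+\dot\vartheta)(a'-a)$$
is a periodic flow. Its state is constant only if $u=u'$.

*The third implies the first.* For a bounded flow, let $\Omega$ be the limit set of $(u,x)$. It is compact and connected, and by Theorem 3(2) it consists of fixed points.

For a locally Lipschitz block, Lemma 1 shows that $a_B$ converges. Hence $x_B$ is constant on $\Omega$.

For a scalar block, let $I_i=[\liminf u_i,\limsup u_i]$. By tameness, $T_i$ is $C^1$ near all but finitely many points of $I_i$. Suppose its derivative is positive at an interior point of this kind. Then $T_i'\ge c>0$ on a nondegenerate compact interval inside the interior of $I_i$. The state $u_i$ crosses this interval infinitely often. By Lemma 1, each crossing adds at least a fixed positive amount to $\int\sigma$, which is impossible. Therefore the graph of $T_i$ over $I_i$ is a finite union of horizontal and vertical segments. This is also true when $I_i$ is a point.

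Choosing one such segment for each scalar block covers $\Omega$ by finitely many subsets. Two points $(u,x)$ and $(u',x')$ of the same subset agree, in each block, either in the state or in the output. So $(u-u')\cdot(x-x')=0$, and $u=u'$ by hypothesis. The limit set of $u$ is thus finite and connected, and hence a single point. ∎

**Proof (for Theorem 6).** Suppose that two fixed points satisfy $(u-u')\cdot(a-a')=0$. By (1), $a'\in T(u)$. As $T$ is single-valued, $a'=a$, and so $u'=b+Wa'=u$. Theorem 5 shows that $u(t)$ converges. By continuity, $a(t)$ converges, and $x(t)$ has the same limit. The limit pair is a fixed point by Theorem 3(2). For LCA with a shrinkage function, Theorem 4 supplies boundedness.

*Proof of (1).* Lemma 1, with a single block, gives $\int\|\dot a\|<\infty$. Since $\ddot u=-\dot u+W\dot a$ a.e., variation of constants gives
$$\int_0^\infty\|\dot u\|\le\|\dot u(0)\|+\|W\|\int_0^\infty\|\dot a\| .$$

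*Proof of (2).* The first claim is that $\Sigma(t)=\int_t^\infty\sigma$ decays at least like a negative power of $t$. Let $e^*=e(\infty)$. If $e$ reaches $e^*$, then $\Sigma$ is eventually zero.

Otherwise the function $\mu$ of Appendix A is defined on a right neighborhood of $e^*$. It is globally subanalytic and $1/\mu$ is integrable. Its Puiseux expansion gives $\mu(e^*+r)\ge cr^\nu$ for small $r>0$, with some $\nu\in(\frac12,1)$. Hence $\dot e\le-\frac12c^2(e-e^*)^{2\nu}$ for almost all large $t$. The nondecreasing function $(e-e^*)^{1-2\nu}$ then grows at least linearly. By (A-1), $\Sigma=O((e-e^*)^{1-\nu})$, which proves the claim.

For a locally Lipschitz block, $\|a_B(t)-a_B^*\|\le\sqrt L\,\Sigma(t)$. For a scalar block, Lemma 1 and a change of variables give
$$\Big|\int_{u_i^*}^{u_i(t)}\sqrt{T_i'(v)}\,dv\Big|\le\Sigma(t).$$
On each side of $u_i^*$, either $T_i$ is locally constant or $T_i'(v)\sim c|v-u_i^*|^{q-1}$ with $c,q>0$. In the latter case $|a_i(t)-a_i^*|=O(\Sigma(t)^{2q/(q+1)})$. So $a$ converges at a polynomial rate, and variation of constants in (N) transfers this rate to $u$. ∎

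**Proof (for Theorem 7).** By Theorems 4 and 5, it suffices to show that two fixed points with $(u-u')\cdot(a-a')=0$ have $a=a'$. By monotonicity, $(u_i-u_i')(a_i-a_i')=0$ for every $i$. Also $u-u'=W(a-a')$. Suppose $a\neq a'$.

In the first case, let $S$ be the support of $a-a'$. Then $u_S=u'_S$, so $W_{SS}(a-a')_S=0$. This contradicts the hypothesis.

In the second case, let $S$ be the union of the supports of $a$ and $a'$. For $i\in S$, either $a_i\ne a_i'$ or $a_i=a_i'\ne0$, and both imply $u_i=u_i'$. Again $W_{SS}(a-a')_S=0$, so $S$ is a single index $i$. Since $W_{ii}=0$, one has $u_i=u_i'=b_i$. Then $T_i(b_i)$ contains the distinct values $a_i$ and $a_i'$, a contradiction.

For the remark following the theorem, note that each principal minor is analytic on the product of unit spheres. A minor of order $k$ equals $1-k$ when all columns agree up to sign, so for $k\ge2$ it is nonzero almost everywhere. ∎

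## Appendix D. Proof of Theorem 8

A nonconvergent motion is constructed first, and a convex function is then fitted to it. Convex interpolation was used to build counterexamples by Bolte and Pauwels [6], and the fitting step here is in the spirit of the extension theorems of [2]. The difficulty is to keep the data semialgebraic and almost Lipschitz.

The motion resembles a gear train driven by a parameter $r\downarrow0$. The gears first become smaller, gaining a little rim speed at each step. They then become larger at constant rim speed. The last gear has unit size and turns infinitely often.

Fix an integer $\ell\ge2$ with $(\ell-1)/(\ell+3)>\alpha$. Put
$$n=\ell^2,\qquad m=2n+1,\qquad J=2m+1,\qquad\gamma=\frac{2(\ell+1)}{\ell-1},$$
$$n_k=n+\ell\min(k,2m-k)\quad(0\le k\le2m),\qquad n_J=0 .$$
Let $\mathcal P=[0,1]\times(\mathbb R/2\pi\mathbb Z)^{J+1}$, regarded as a compact semialgebraic set through the sines and cosines of the angles. For $p=(r,\theta)$ and $q=(r',\theta')$ in $\mathcal P$, write $\rho=rr'$ and $\Delta_k=\theta_k-\theta_k'\in[-\pi,\pi]$. The symbol $\lesssim$ hides constants independent of $p$ and $q$.

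Define $Y_k=\rho^{n_k}\sin\Delta_k$ and $Z_k=\rho^{n_k}(1-\cos\Delta_k)$, and
$$\omega_k=\begin{cases}Y_0-\rho^n(r-r')&k=0,\\ Y_k-Y_{k-1}/\rho&1\le k\le m,\\ Y_k-Y_{k-1}&m<k\le2m,\\ Y_J-\rho^nY_{2m}&k=J.\end{cases}$$
These are polynomials in $r$, $r'$ and the sines and cosines of the angles. Finally put
$$K(p,q)=\tfrac12\Big[(r-r')^2+\sum_{k=0}^J(\omega_k^2+Z_k^2)\Big],\qquad\kappa=\sqrt{2K}.$$
The kernel $K$ is symmetric, nonnegative, bounded, and zero on the diagonal.

**Lemma 2.** *There is a polynomial map $x:\mathcal P\to\mathbb R^N$, with $N$ even, such that*
$$K(p,q)=-x(p)\cdot Wx(q),\qquad W=\frac12\begin{pmatrix}0&I\\I&0\end{pmatrix},$$
*and*
$$\|x(p)-x(q)\|\lesssim\kappa^{2/\gamma}.\tag{A-5}$$
*On $\{r=0\}$ the map $x$ depends only on $\theta_J$. Moreover, with $L_0=2(m+n_m)$,*
$$\max(r,r')^{L_0}\operatorname{dist}(p,q)\lesssim\kappa .\tag{A-6}$$

**Proof.** Each of $|r-r'|$, $|\omega_k|$ and $|Z_k|$ is at most $\kappa$. By induction, $\rho^k|Y_k|\le(k+2)\kappa$ for $k\le m$. For these $k$ one also has $|Y_k|\le\rho^{\ell k}$, and hence
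$$|Y_k|^{1+1/\ell}\le\rho^k|Y_k|\lesssim\kappa .$$
For $k>m$ one has $|Y_k|\le|Y_{k-1}|+\kappa$. Since $\rho^{n_k}|\Delta_k|\lesssim|Y_k|+|Z_k|$, it follows for all $k$ that
$$\rho^{n_k}|\Delta_k|\lesssim\kappa^{\ell/(\ell+1)},\qquad\rho^{m+n_k}|\Delta_k|\lesssim\kappa.\tag{A-7}$$
If $r$ and $r'$ are within a factor of two of each other, the second estimate gives (A-6). Otherwise $\max(r,r')\le2|r-r'|\le2\kappa$, and (A-6) again holds.

Now expand the squares in $K$. Each term is $\rho^j(r-r')^i$ times a trigonometric polynomial in the $\Delta_k$. A term that involves $\Delta_k$ with $k\le2m$ has
$$j\ge2n_k-\ell-1\ge2(n_k-\ell).$$
For the inner $\omega_k$, this holds because consecutive exponents $n_k$ differ by $\ell$. The cross terms of $\omega_0^2$ and $\omega_J^2$ have $j=2n=2n_0=2n_{2m}$.

By the addition formulas, $K(p,q)=-x_0(p)\cdot W_0x_0(q)$ for some matrix $W_0$ and a vector $x_0$ whose entries are powers of $r$ times trigonometric polynomials in $\theta$. Every entry that depends on $\theta_k$, $k\le2m$, is divisible by $r^{2(n_k-\ell)}$. In particular, only $\theta_J$ matters when $r=0$. Since $K$ is symmetric, $W_0$ may be taken symmetric. Then $x=(x_0,W_0x_0)$ gives the stated factorization.

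To compare $x(p)$ and $x(q)$, change the angles while the first coordinate equals $\min(r,r')$, whose square is at most $\rho$. This gives
$$\|x(p)-x(q)\|\lesssim|r-r'|+|\Delta_J|+\sum_{k\le2m}\rho^{n_k-\ell}|\Delta_k| .$$
For $k\le 2m$ one has $n_k\ge\ell^2$, so $\rho^{n_k-\ell}|\Delta_k|\lesssim(\rho^{n_k}|\Delta_k|)^{1-1/\ell}$. By (A-7), the right side above is $\lesssim\kappa^{(\ell-1)/(\ell+1)}=\kappa^{2/\gamma}$. ∎

Define a vector field $X$ on $\mathcal P$ by
$$\dot r=-r^L,\qquad\dot\theta_k=r^{2(n-n_k-\min(k,m))}\,\dot r\quad(0\le k\le2m),\qquad\dot\theta_J=r^{-2}\,\dot r .$$
Here $L$ is an integer so large that every component is a polynomial divisible by $r^{L_0+1}$. Write $Xx$ for the derivative of $x$ along $X$. For a function of $(p,q)$, write $X_q$ for its derivative along $X$ in the second argument. Put $\psi(p)=-r^{L+1}/(L+1)$.

**Lemma 3.** *For small $\varepsilon>0$, the maps $u(p)=Wx(p)$ and $a(p)=x(p)+\varepsilon Xx(p)$ satisfy*
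$$\varepsilon\psi(p)-\varepsilon\psi(q)-a(q)\cdot(u(p)-u(q))\ \ge\ c\,\|a(p)-a(q)\|^\gamma\tag{A-8}$$
*for some $c>0$ and all $p,q\in\mathcal P$.*

**Proof.** At $p=q$ one has $X_qY_k=-r^{2n_k}\dot\theta_k$ and $X_q[\rho^n(r-r')]=-r^{2n}\dot r$. The definition of $X$ therefore makes every $X_q\omega_k$ vanish at $p=q$. For $k=J$ this uses $4n-2m=-2$. Every $X_qZ_k$ vanishes there as well. By smoothness and (A-6),
$$|X_q\omega_k|+|X_qZ_k|\lesssim\|X(q)\|\operatorname{dist}(p,q)\lesssim\kappa .$$
It follows that $X_qK=(r')^L(r-r')+O(\kappa^2)$. Taylor's formula gives $\psi(p)-\psi(q)=-(r')^L(r-r')+O(\kappa^2)$. Hence
$$R(p,q):=\psi(p)-\psi(q)+X_qK(p,q)\quad\text{satisfies}\quad|R|\lesssim K .$$

By Lemma 2, $a(q)\cdot u(p)=-K(p,q)-\varepsilon X_qK(p,q)$, which vanishes at $p=q$. The left side of (A-8) is therefore $K+\varepsilon R$. For small $\varepsilon$ this is at least $K/2$.

The map $Xx$ is polynomial and divisible by $r^{L_0+1}$, so (A-6) gives $\|Xx(p)-Xx(q)\|\lesssim\kappa$. Together with (A-5), this yields $\|a(p)-a(q)\|^\gamma\lesssim K$. ∎

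**Proof (for Theorem 8).** For $w\in\mathbb R^N$ define
$$h(w)=\max_{p\in\mathcal P}\Big[u(p)\cdot w-\varepsilon\psi(p)+c\,\|w-a(p)\|^\gamma\Big].$$
Since $\gamma>2$ is rational, $h$ is semialgebraic and grows like $\|w\|^\gamma$. The functions in brackets are uniformly convex with a common modulus of power type $\gamma$, so their maximum is too. Hence, for some $c'>0$,
$$(v-v')\cdot(w-w')\ge c'\|w-w'\|^\gamma\qquad\text{whenever } v\in\partial h(w),\ v'\in\partial h(w').$$
Put $\Psi=h^*$, a finite semialgebraic convex function. The activation $T=\partial\Psi=(\partial h)^{-1}$ is single-valued and Hölder continuous with exponent
$$\frac1{\gamma-1}=\frac{\ell-1}{\ell+3}>\alpha .$$
It is the proximal map of $C=h-\frac12\|\cdot\|^2$, which is coercive, locally Lipschitz and semialgebraic. The matrix $I-W$ is positive definite with unit diagonal, so it equals $\Phi^T\Phi$ for an invertible $\Phi$ with unit columns.

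By (A-8), the maximum defining $h(a(q))$ is attained at $p=q$. Therefore $u(q)\in\partial h(a(q))$, that is,
$$T(u(q))=a(q)\qquad\text{for all }q\in\mathcal P .$$
Let $p(t)$ solve $\dot p=\varepsilon X(p)$ with $r(0)=1$. Then
$$\tfrac d{dt}u(p)=\varepsilon W\,Xx(p)=Wa(p)-u(p),$$
so $(u(p(t)),a(p(t)))$ is a bounded LCA flow for the signal $s=0$.

Along this flow $r$ stays positive and tends to zero, while $\theta_J+1/r$ is constant. Thus $\theta_J$ winds around the circle infinitely often. The limit set of the state is the image under $u$ of $\{r=0\}$, a closed curve parametrized by $\theta_J$. For two points with $r=r'=0$,
$$(u(p)-u(q))\cdot(x(p)-x(q))=2K(p,q)=2(1-\cos\Delta_J).$$
So distinct values of $\theta_J$ give distinct states, and the curve is simple. ∎

## References

[1] B. Abbas, H. Attouch and B. F. Svaiter, *Newton-like dynamics and forward-backward methods for structured monotone inclusions in Hilbert spaces*, J. Optim. Theory Appl. 161 (2014).

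[2] D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc. 114 (2017).

[3] A. Balavoine, J. Romberg and C. J. Rozell, *Convergence and rate analysis of neural networks for sparse approximation*, IEEE Trans. Neural Netw. Learn. Syst. 23 (2012).

[4] A. Balavoine, C. J. Rozell and J. Romberg, *Convergence of a neural network for sparse approximation using the nonsmooth Łojasiewicz inequality*, Proc. IJCNN, 2013.

[5] J. Bolte, A. Daniilidis and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim. 17 (2007).

[6] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195 (2022).

[7] R. I. Boţ and E. R. Csetnek, *Newton-like dynamics associated to nonconvex optimization problems*, in Nonsmooth Optimization and Its Applications, Birkhäuser, 2019.

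[8] V. Centorrino, A. Gokhale, A. Davydov, G. Russo and F. Bullo, *Euclidean contractivity of neural networks with symmetric weights*, arXiv:2302.13452.

[9] A. S. Charles, P. Garrigues and C. J. Rozell, *Analog sparse approximation with applications to compressed sensing*, arXiv:1111.4118.

[10] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996).

[11] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Curves of descent*, SIAM J. Control Optim. 53 (2015).

[12] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics 35 (1991).

[13] M. Forti and P. Nistri, *Global convergence of neural networks with discontinuous neuron activations*, IEEE Trans. Circuits Syst. I 50 (2003).

[14] M. Forti and A. Tesi, *Absolute stability of analytic neural networks: an approach based on finite trajectory length*, IEEE Trans. Circuits Syst. I 51 (2004).

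[15] M. Forti and A. Tesi, *The Łojasiewicz exponent at an equilibrium point of a standard CNN is 1/2*, Internat. J. Bifur. Chaos 16 (2006).

[16] C. Harris, *On the rate of convergence of continuous-time fictitious play*, Games Econom. Behav. 22 (1998).

[17] D. Krotov and J. J. Hopfield, *Large associative memory problem in neurobiology and machine learning*, Proc. ICLR, 2021.

[18] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48 (1998).

[19] W. Ouyang and A. Milzarek, *A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization*, Math. Program. (2025).

[20] C. J. Rozell, D. H. Johnson, R. G. Baraniuk and B. A. Olshausen, *Sparse coding via thresholding and local competition in neural circuits*, Neural Comput. 20 (2008).

[21] P. Speissegger, *The Pfaffian closure of an o-minimal structure*, J. Reine Angew. Math. 508 (1999).

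[22] P. T. P. Tang, *Convergence of LCA flows to (C)LASSO solutions*, arXiv:1603.01644.
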